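# Near-Minimax Dynamic Regret in General Norms Has Memory Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent adapts to the geometry of a feasible set while storing a single vector. For static regret, one stored vector suffices in every geometry. We determine the corresponding memory exponent for dynamic regret. We consider Lipschitz convex losses on a compact convex subset of a $d$-dimensional normed space, with a known horizon $T$ and a known path-length budget. Memory is the number of bits carried between rounds, and computation is unrestricted. We give a method that stores $O(d^{3/2}\log^3(dT))$ bits and is within a factor $O(\log^{5/2}(dT))$ of the minimax dynamic regret, for every set and every norm. Conversely, for each $\delta\in(0,1/2)$ and all large $d$, we construct a polytope, a norm, a horizon and a budget for which every randomized method with $d^{3/2-\delta}$ bits exceeds the minimax regret by a factor $\Omega(d^{\delta/1000})$.

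## I. Introduction

In online resource allocation, prices and demands drift, so the learner should be compared with a moving sequence of decisions. The resulting performance measure is the dynamic regret [2]. Tampubolon and Boche [1] propose to reduce it by fitting the mirror map to the feasible set, and they compare the Euclidean regularizer with a smoothed entropy.

Their comparison raises the question of how far this approach can go. For static regret on symmetric sets, a suitable regularizer is always nearly optimal [4], [5]. Can some method that stores one vector, or a few, be nearly optimal for dynamic regret in every geometry? If not, how much must a learner remember?

*Our Contribution.* In the worst case over convex sets and norms, the answer is about $\sqrt d$ vectors.

- For every geometry, and for known horizon and budget, $O(d^{3/2}\log^3(dT))$ bits suffice to come within $O(\log^{5/2}(dT))$ of the minimax regret of that geometry (Theorem 5). We make no claim about running time.
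- For a suitable polytope, norm, budget and horizon $T\le d$, every method with $d^{3/2-\delta}$ bits loses a factor $\Omega(d^{\delta/1000})$ (Theorem 10).

The lower bound assumes nothing about the update rule. It covers mirror descent with changing regularizers, adaptive step sizes, discounting and restarts. It also covers ensembles of polylogarithmically many such methods. The only requirement is that the stored state fits in the stated number of bits.

*Relation to Prior Works.*

| Reference | Benchmark | Geometry | Regret relative to minimax | Memory |
|---|---|---|---|---|
| [2], [3] | Dynamic | Euclidean norm | $O(1)$ | One vector |
| [4], [5] | Static | Symmetric sets | Asymptotically $O(1)$ | One vector |
| Theorem 5 | Dynamic | All | $O(\log^{5/2}(dT))$ | $\tilde O(d^{3/2})$ bits |
| Theorem 10 | Dynamic | A constructed polytope | $\Omega(d^{\delta/1000})$ | Any $d^{3/2-\delta}$ bits |

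Jacobsen and Cutkosky [6] prove dynamic-regret lower bounds for particular algorithm templates. Jacobsen and Orabona [7] reduce dynamic regret to static regret in dimension $dT$. Memory lower bounds for the experts problem [8], [9] are at most linear in the dimension, up to logarithms. Superlinear bounds are known for the oracle complexity of high-accuracy convex optimization [10], [11]. We know of no earlier superlinear bound for regret with fully observed linear losses, where the static problem needs only the running gradient sum.

Our upper bound uses sequential Rademacher complexity and relaxations [12]–[14], tail bounds derived from regret bounds [15], the repetition argument of [16] and the projection reduction of [17]. Multiresolution decompositions of a comparator appear in [18].

Our lower bound draws on secret sharing [19], bounded-storage encryption [20] and round elimination for pointer chasing [21]. It also uses the decomposition into dense sources [22], [23], the leftover-hash computation [24] and the counting behind the Johnson bound. The new step is to embed these objects in a low-dimensional convex set whose minimax regret stays small.

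*Basic Notions and Notations.* We write $\|\cdot\|$ for a norm on $\mathbb R^d$ and $\|\cdot\|_*$ for its dual. For vectors and matrices, $|\cdot|$ is the Euclidean or Frobenius norm. The letters $c,C$ denote positive absolute constants whose values may change.

## II. Problem Formulation

### A. Online Learning with Bounded Memory

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter $\Delta>0$ in $\|\cdot\|$. Let $T\ge2$. In round $t\le T$, the learner chooses $X_t\in\mathcal X$ and then observes a loss vector $v_t$ with $\|v_t\|_*\le1$.

**Definition 1.** An *$M$-bit learner* has states $Z_t\in\{0,1\}^M$, with $Z_1$ fixed. Its action $X_t$ is a function of $(t,Z_t,\varrho)$, and $Z_{t+1}$ is a function of $(t,Z_t,v_t,\varrho)$. Here $\varrho$ is a random seed, which is not charged to memory. The functions may depend on $\mathcal X$, the norm, $T$ and the budget $P$ below.

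By linearization, upper bounds extend to convex losses with subgradients in the dual unit ball. Our lower bound uses exact linear losses and no constraints. It therefore also applies to the model of [1], which allows noise and long-term constraints.

### B. Performance Measure and Our Goal

The *path length* of $(u_t)$ is $\sum_t\|u_{t+1}-u_t\|$. For $0\le P\le T\Delta$, the dynamic regret is

$$\sup_u\ \sum_{t=1}^T\langle v_t,X_t-u_t\rangle ,$$

where $u$ ranges over $\mathcal X$-valued sequences of path length at most $P$. Let $\mathcal R=\mathcal R(T,P)$ be its minimax value when memory is unrestricted. We ask how many bits are needed to come close to $\mathcal R$.

**Remark 1.** We do not use the regret theorem of [1], which fails for the score update stated there (compare [6]). On $[-1,1]$ with the quadratic regularizer, take $v_t=1$ for $T/2$ rounds and $v_t=-1$ afterwards. The score never becomes positive, so the regret is at least $T/2$ with $P=2$.

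Let $\varepsilon_t$ be independent uniform signs. A *tree* is a sequence $g_t=g_t(\varepsilon_1,\dots,\varepsilon_{t-1})$ with $\|g_t\|_*\le1$. For a bounded class $\mathcal C$ of sequences, put

$$\mathfrak D(\mathcal C)=\sup_{\text{trees}}\mathbb E\sup_{e\in\mathcal C}\sum_t\varepsilon_t\langle g_t,e_t\rangle .$$

We write $\mathfrak D(n,p)$ when $\mathcal C$ consists of the sequences in $\mathcal X^n$ of path length at most $p$. The next two lemmas are standard in substance and are proved in the Appendix.

**Lemma 1.** *Let $\pi:\mathcal C\to[0,\infty)$, and let*

$$a=\sup_{\text{trees}}\mathbb E\sup_{e\in\mathcal C}\Big[2\sum_t\varepsilon_t\langle g_t,e_t\rangle-\pi(e)\Big].$$

*There is a deterministic online rule with $x_t\in\overline{\operatorname{conv}}\{e_t:e\in\mathcal C\}$ such that*

$$\sum_t\langle v_t,x_t-e_t\rangle\le a+\pi(e)\qquad\text{for all }e\in\mathcal C.$$

*If all members of $\mathcal C$ are constant on the blocks of a fixed partition of time, the rule uses only the sums of the past loss vectors over these blocks.*

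**Lemma 2.** *For positive integers $a,b$:*

1. $\mathfrak D(T,P)\le\mathcal R\le2\mathfrak D(T,P)$.
2. *$\mathfrak D(n,p)$ is nondecreasing in both arguments, and* $\mathfrak D(an,ap)\le a^2\mathfrak D(n,p)$.
3. $\mathfrak D\big(abn,\ bp+(b-1)\Delta\big)\ge b\sqrt{a/3}\ \mathfrak D(n,p)$.
4. $\mathcal R\ge c\sqrt{T\Delta(\Delta+P)}$.

For $P=0$, Lemma 1 gives regret at most $2\mathcal R$ from a single running sum. From now on, $P>0$.

## III. Algorithm Design

The method runs one base learner for each amplitude and each duration of the comparator's moves. Every base learner remembers at most $L=\lceil\sqrt d\rceil$ sums.

### A. Base Learners

Let $r_1=\min(P,\Delta)$. The amplitude $r$ ranges over the numbers $r_1,r_1/2,r_1/4,\dots$ that are at least $P/T$. The duration $\ell$ ranges over the numbers $1,2,4,\dots$ that are at most $\min(T,2Tr/P)$. There are $O(\log^2T)$ pairs $(r,\ell)$.

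For each pair, divide time into *blocks* of length $\ell$ and group them into *windows* of $L$ blocks. Let $p$ be the largest number $2^ir$, $i\ge0$, that is at most $\min(P,PL\ell/T)$. If there is none, let $p=r$. With $n=2p\ell/r$, we have

$$r\le p\le P,\qquad n\le\frac{4Tp}{P},\qquad\text{and either }\ p>\frac P2\ \text{ or }\ \ell<\frac{2Tp}{PL}.\tag{1}$$

**Definition 2.** An *atom* is a sequence $e$ with the following properties.

- It vanishes outside at most $2p/r$ *active* blocks, all in one window.
- It is constant on blocks, and $\|e_t\|\le2r$.
- On the active rounds it equals $u'-u''$, where $u',u''$ are $\mathcal X$-valued and each has path length at most $p$.

Put $\lambda=C_0\sqrt{\log(dT)}\,\mathcal Rp/P$, where $C_0$ is a large absolute constant. In each window, base learner $(r,\ell)$ starts afresh and runs the rule of Lemma 1. Its class consists of all sums of at most $6T$ atoms of that window. The penalty $\pi(e)$ is $2\lambda$ times the least number of atoms in such a sum, with $\pi(0)=0$.

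One further base learner runs Lemma 1 for the constant sequences in $\mathcal X$, with $\pi=0$.

### B. Primal Update

By John's theorem, choose coordinates in which $|v|\le\|v\|_*\le\sqrt d\,|v|$.

**Algorithm 1.** In round $t$:

1. Let $Y_t$ be the sum of the outputs of the base learners.
2. Play a point $X_t\in\mathcal X$ nearest to $Y_t$ in $\|\cdot\|$.
3. Observe $v_t$, and choose a subgradient $\zeta_t$ of $\operatorname{dist}(\cdot,\mathcal X)$ at $Y_t$.
4. Round $(v_t+\zeta_t)/4$ to the grid $(2dT^3)^{-1}\mathbb Z^d$. Give the result $\tilde v_t$ to every base learner.

The rounding error has dual norm at most $1/(2T^3)$, so $\|\tilde v_t\|_*\le1$.

## IV. Performance Analysis

### A. Decomposition of the Comparator

**Lemma 3.** *Every comparator of path length at most $P$ can be written as*

$$u_t=u_1+\sum_{r,\ell}e^{r,\ell}_t+\theta_t,$$

*where $\|\theta_t\|\le2P/T$ and $e^{r,\ell}$ is a sum of at most $6P/p\le6T$ atoms for $(r,\ell)$.*

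*Proof.* Define the clock

$$s_t=\frac{P(t-1)}T+\sum_{\tau<t}\|u_{\tau+1}-u_\tau\|<2P.$$

An *$r$-piece* is a maximal interval on which $\lfloor s_t/r\rfloor$ is constant. It has at most $\lceil Tr/P\rceil$ rounds, and $u$ has path length less than $r$ on it.

Let $u^r_t$ be the value of $u$ at the start of the $r$-piece containing $t$. Put $e^{r_1}=u^{r_1}-u_1$, and $e^r=u^r-u^{2r}$ for smaller $r$. Then $e^r$ is constant on $r$-pieces and has norm at most $2r$. These sequences telescope. The smallest amplitude is below $2P/T$, which bounds the remainder $\theta_t$.

Split each $r$-piece into maximal dyadic intervals, of which there are at most two of each length. Let $e^{r,\ell}$ be the restriction of $e^r$ to those of length $\ell$.

There are at most $3P/p$ pieces at scale $p$. On each, $e^{r,\ell}$ has at most $2p/r$ active blocks and is a difference of the form required in Definition 2. These blocks meet at most two windows. Indeed, if $p\le PL\ell/T$, the piece has at most $L\ell$ rounds. Otherwise $p=r$ and there are at most two blocks. ∎

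### B. The Cost of Forgetting

At the start of a window, the base learner has lost all knowledge of the comparator's position. The next lemma shows that this is affordable when $L\ge\sqrt d$.

**Lemma 4.** *For every pair $(r,\ell)$, every window and every tree,*

$$\Pr\Big(\sup_{\text{atoms }e}\ \sum_t\varepsilon_t\langle g_t,e_t\rangle>\lambda\Big)\le T^{-3}.$$

*Proof.* Let $\mathcal C$ be a class of atoms with a fixed active set. Apply Lemma 1 with $\pi=0$ to the losses $-\varepsilon_tg_t$. This gives

$$\sup_{e\in\mathcal C}\sum_t\varepsilon_t\langle g_t,e_t\rangle\le2\mathfrak D(\mathcal C)+\sum_t\varepsilon_t\langle g_t,x_t\rangle .$$

The last sum is a martingale with at most $n$ nonzero increments, each bounded by $2r$. By Azuma's inequality and a union bound, it suffices to cover the atoms by $Q$ such classes satisfying

$$\mathfrak D(\mathcal C)\le C\mathcal R\frac pP,\qquad r^2n\ln(QT^3)\le C\log(dT)\Big(\mathcal R\frac pP\Big)^2.\tag{2}$$

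There are at most $(L+1)^{2p/r}$ active sets. By (1) and Lemma 2(4),

$$r^2n\cdot\frac pr\le4\Big(\frac pP\Big)^2T\Delta P\le C\Big(\mathcal R\frac pP\Big)^2 .$$

So the choice of the active set and the factor $T^3$ are within the second bound of (2).

*Case 1: $p>P/2$ or $r\ge\Delta/L$.* We use one class per active set, so $\mathfrak D(\mathcal C)\le2\mathfrak D(n,p)$. If $p>P/2$, then $\mathfrak D(n,p)\le\mathfrak D(4T,P)\le C\mathcal R$, which suffices.

Otherwise, apply Lemma 2(3) with $b=\max(1,\lfloor P/(p+\Delta)\rfloor)$ and $a=\lceil T/(bn)\rceil$. We have $abn\le5T$ and $bp+(b-1)\Delta\le P$. Hence

$$\mathfrak D(n,p)\le C\mathcal R\sqrt{\frac n{bT}}\le C\mathcal R\sqrt{\frac{n(p+\Delta)}{TP}} .$$

By (1), both $np$ and $n\Delta\le2p\ell L$ are at most $4Tp^2/P$. This proves (2).

*Case 2: $p\le P/2$ and $r<\Delta/L$.* Take a $p$-net of $\mathcal X$ with at most $(1+2\Delta/r)^d$ points. We classify atoms also by the net points nearest to the initial values of $u'$ and $u''$.

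Let $\mathcal U_x$ consist of the sequences in $\mathcal X^n$ that start within $p$ of $x$ and have path length at most $p$. A concatenation of $\lceil P/p\rceil$ members of $\mathcal U_x$ has at most $8T$ rounds and path length at most $8P$. Concatenating trees therefore gives

$$\lceil P/p\rceil\,\mathfrak D(\mathcal U_x)\le\mathfrak D(8T,8P)\le C\mathcal R .$$

This is the first bound of (2).

For the second, $r\ln(1+2\Delta/r)$ increases with $r$. Thus the contribution of each net point is at most

$$r^2nd\ln(1+2\Delta/r)\le2p\ell d\,\frac\Delta L\ln(1+2L)\le4\Big(\frac pP\Big)^2T\Delta P\,\frac d{L^2}\ln(1+2L).$$

Since $d\le L^2$, Lemma 2(4) completes the proof. ∎

### C. Dynamic Regret Bound

**Theorem 5.** *For every compact convex $\mathcal X\subset\mathbb R^d$, every norm, and all given $T\ge2$ and $0<P\le T\Delta$, Algorithm 1 is a deterministic $O(d^{3/2}\log^3(dT))$-bit learner with dynamic regret at most*

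$$C\log^{5/2}(dT)\ \mathcal R(T,P).$$

*Proof.* The supremum in Lemma 4 never exceeds $2rT$. So in each window, the quantity $a$ of Lemma 1 is at most $12T\cdot2rT\cdot T^{-3}=24r/T$. Summing over windows, base learner $(r,\ell)$ has regret at most $12\lambda P/p+24\Delta$ against $e^{r,\ell}$. The static learner has regret at most $2\mathcal R$ against $u_1$.

Lemma 2(4) gives $P+\Delta\le C\mathcal R$. Lemma 3 therefore yields

$$\sum_t\langle\tilde v_t,Y_t-u_t\rangle\le C\log^{5/2}(dT)\,\mathcal R .$$

By convexity of the distance function,

$$\langle v_t,X_t-u_t\rangle\le\langle v_t,Y_t-u_t\rangle+\operatorname{dist}(Y_t,\mathcal X)\le\langle v_t+\zeta_t,Y_t-u_t\rangle .$$

Since $\|Y_t-u_t\|\le CT\Delta\log^2T$, rounding adds at most $C\Delta$ in total.

The state consists of $O(L\log^2T)$ sums of grid vectors. Each takes $O(d\log(dT))$ bits. ∎

## V. Memory Lower Bound

In the hard instance, the losses spell out random label bits. They also carry shares of $S$ secrets. Each secret contains the key to the shares of the next, and the last secret contains the labels. A learner that retains enough shares can open all the secrets in succession. A learner that cannot retain them must wait for fresh shares at every stage, and runs out of time.

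The main difficulty is convexity. Convex combinations of the intended comparators must not make the problem hard for learners with unrestricted memory.

### A. The Feasible Set

For integers $G\ge2$ and $B\ge3$, put

$$\rho=G^{-3},\quad S=G^{22},\quad\eta=S^{-4},\quad N=SB,\quad m=S^{14}N,\quad T=Nm,\quad P=2N.$$

We assume $\log T\le S$. Let $\mathbb F$ be the field with $q=2^{Sm}$ elements. We identify the *sites* $z=1,\dots,N$ with distinct elements of $\mathbb F$, and divide them into $S$ *segments* of $B$ consecutive sites. We fix $4B$ further elements, called *key points*.

*Tables and keys.* A *table* is a pair $\omega=(\omega_0,\omega')$, where $\omega_0\in\mathbb F$ and $\omega'$ is a polynomial of degree less than $N$ over $\mathbb F_{q^2}$. The set $\Omega$ of tables has size $q^{2N+1}$. A seed $(\alpha,\beta)\in\mathbb F_{q^2}^2\cong\mathbb F^4$ hashes $\omega$ to

$$\omega_0+\operatorname{Tr}\big(\beta\,\omega'(\alpha)\big)\in\mathbb F .$$

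For every seed, all hash values have equally many preimages. For a uniform seed, two distinct tables collide with probability at most $1/q+N/q^2$.

A *key* $\kappa\in\mathbb F^{4B}$ is a list of $B$ seeds. We write $\chi_{\kappa,z}$ for the hash given by seed number $z\bmod B$.

*Chains and contexts.* A *chain* $V=(\phi_1,\dots,\phi_S)$ is a list of polynomials over $\mathbb F$ of degree less than $6B$. Its key $\kappa_j$ lists the values of $\phi_j$ at the key points. The key $\kappa_0$ is a fixed constant. The first $Nm$ bits of $\kappa_S$ form the *labels* $\sigma^z(V)\in\{\pm1\}^m$, one for each site.

A *context at $z$* is a tuple $A=(z,\omega^{(1)},\dots,\omega^{(S)})$ with $\omega^{(j)}\in\Omega$. A chain, or a prefix $V_{\le i}$ of one, *fits* $A$ if

$$\chi_{\kappa_{j-1},z}(\omega^{(j)})=\phi_j(z)$$

for every stage $j$ that it contains.

Suppose two prefixes first differ at stage $j$. They share $\kappa_{j-1}$, so their $j$th polynomials agree at any site where they fit a common context. Hence:

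> **(F)** If neither of two prefixes extends the other, there are fewer than $6B$ sites at which they fit a common context.

*Fingerprints.* Reserve disjoint sets of $6/\eta$ field elements for the sites. Read a prefix as the coefficient list of a single polynomial of degree less than $6N$. Let $\mathrm{fp}_z$ list its values on the set reserved for $z$. Distinct prefixes of equal length have equal fingerprints at no more than $\eta N$ sites.

*Features.* A chain has the following features:

- the *global* features $V_{\le j}$, for $1\le j\le S$;
- at each site $z$, the *local* features $F_{j,z}=(\mathrm{fp}_z(V_{\le j-1}),\phi_j(z))$, for $1\le j\le S$;
- at each site $z$, the *local label* features, which are the initial parts of $\sigma^z(V)$ of lengths $\rho m,2\rho m,\dots,m$.

There are at most $2SN$ local features in all.

Any set of $Q$ values can be represented by unit vectors $b(y)$ in dimension $O(\eta^{-2}\log(2Q))$ such that $|\langle b(y),b(y')\rangle|\le\eta$ for $y\ne y'$. Normalized random sign vectors have this property, by Hoeffding's inequality. We fix such a system for each feature.

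Let $H(V)$ be the concatenation of the vectors of all features of $V$, with the global ones multiplied by $\sqrt N$. Then $|H(V)|\le\sqrt{3SN}$.

For a random value $F$, the number $\langle\mathbb E\,b(F),b(y)\rangle$ is within $\eta$ of $\Pr(F=y)$. Consequently,

$$|\mathbb E\,b(F)-\mathbb E\,b(F')|\le\eta\quad\Longrightarrow\quad|\Pr(F=y)-\Pr(F'=y)|\le3\eta\ \text{ for all }y.\tag{3}$$

*Label matrices.* Put $k=S(2N+1)$. Read the tables of $A$ as a polynomial over $\mathbb F$ of degree less than $k$. Let $A[1],\dots,A[m]$ be its values at $m$ fixed distinct points.

For $\sigma\in\{\pm1\}^m$, let $W(A,\sigma)$ be the matrix with rows

$$W(A,\sigma)_i=\sigma_i\;b\big(z,A[i],\sigma_{<i}\big),\qquad i=1,\dots,m.$$

Here $b$ is a nearly orthogonal system as above for these *symbols*, of which there are at most $q^3$. The symbols of any $k$ rows determine $A$.

*The polytope.* Let

$$\mathcal X=\operatorname{conv}\big\{\big(H(V),\,W(A,\sigma^z(V))\big):\ A\text{ is a context at some site }z,\ V\text{ fits }A\big\}.$$

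With $\Lambda=S^6\sqrt N$, the norm and its dual are

$$\|(H,w)\|=\Lambda|H|+\max_i|w_i|,\qquad\|(g^H,g)\|_*=\max\Big(\frac{|g^H|}\Lambda,\ \sum_i|g_i|\Big).$$

The dimension is at most

$$C\eta^{-2}(\log q)\,(SN+SN/\eta+m)\le CS^{37}N^2.\tag{4}$$

### B. Regret with Unrestricted Memory

Divide time into $GN$ *periods* of length $m/G$. We define two classes of matrix sequences, both constant on periods.

- A sequence is in $\mathcal F_1$ if there is one chain $V$ such that every value is $0$ or $W(A,\sigma^z(V))$, with $V$ fitting $A$.
- A sequence is in $\mathcal F_2$ if there is a dictionary of at most $5N/G^2$ strings such that every value is some $W(A,\sigma)$, with $\sigma$ in the dictionary and all rows after some index set to zero.

In the next lemma, trees satisfy $\sum_i|g_{t,i}|\le1$.

**Lemma 6.** $\mathfrak D(\mathcal F_1)+\mathfrak D(\mathcal F_2)\le CT/G$.

*Proof.* For each sign sequence and each $w$ in the class, we construct a message of at most $CT/G^2$ bits. From the message and $g_1,\dots,g_t$, a fixed decoder outputs $\hat y_t\in[-1,1]$ with

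$$|\hat y_t-\langle g_t,w_t\rangle|\le1/G.$$

This suffices. For each fixed message, $\sum_t\varepsilon_t\hat y_t$ is a martingale with increments bounded by one. The expected maximum over messages is therefore at most $C\sqrt{T\cdot T/G^2}$.

At the start of a period, the decoder knows no rows of the current value of $w$. It predicts using its known rows only. An unknown row $i$ is *hit* in round $t$ if $|\langle g_{t,i},w_{t,i}\rangle|>|g_{t,i}|/G$. The unknown rows that are not hit contribute an error of at most $1/G$ in total.

If $Q$ symbol vectors have absolute inner product greater than $1/G$ with one unit vector, then $Q/G\le\sqrt{Q+Q^2\eta}$. Hence $Q\le2G^2$. So $C\log T$ bits identify a hit row: its round, its row number, its index in this short list, and its sign.

The message lists the hits of a period one at a time, stopping if their number reaches $k$. At that point the decoder knows $A$. It then obtains the entire matrix as follows.

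- For $\mathcal F_2$, the message begins with the dictionary, which takes at most $5T/G^2$ bits. In each period it supplies an index and the truncation point.
- For $\mathcal F_1$, the message supplies $\sigma^z(V)$ the first time a context at $z$ is decoded. This is needed at most $6B$ times, because contexts at $6B$ distinct sites determine $V$ by (F). The cost is $6Bm=6T/S$.

The hits and indices take at most $CGNk\log T\le CT/G^2$ bits. ∎

**Lemma 7.** *Let $u_t=(H_t,w_t)\in\mathcal X$ have path length at most $P$. Let $\bar w_t$ be the value of $w$ at the start of the period containing $t$. Then*

$$\bar w\in2\operatorname{conv}\mathcal F_1+\operatorname{conv}\mathcal F_2+e$$

*for a sequence $e$ that is constant on periods and satisfies $|e_t|\le C\sqrt{\rho m}$.*

*Proof.* Write $u_t$ as the mean of the point associated with a random fitting pair $(V,A)$ of law $\mu_t$. Put $\mu=\mu_1$.

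*Step 1: Few features move.* The Euclidean path length of $H_t$ is at most $P/\Lambda$. The mean vector of a global feature thus moves by at most $P/(\Lambda\sqrt N)\le\eta$. By (3), the probability of every prefix stays within $3\eta$ of its probability under $\mu$.

For each local feature, *mark* round 1. Then mark each round in which its mean vector is farther than $\eta$ from its value at the previous mark. By Cauchy–Schwarz, the total number of marks after round 1 is at most

$$\frac{\sqrt{2SN}\,P}{\Lambda\eta}\le\frac NS .$$

*Step 2: Few sites are exceptional.* Call a prefix, including a complete chain, *heavy* if its $\mu$-probability is at least $1/S$. Otherwise call it *light*. There are at most $S$ heavy prefixes of each length. For a light chain $V$, let $\bar V$ be its shortest light prefix. Define

$$\xi_z=\max_{A_0\text{ at }z}\mu\big(V\text{ light},\ \bar V\text{ fits }A_0\big)+\sum_U\mu\big(V_{\le|U|}\ne U,\ \mathrm{fp}_z(V_{\le|U|})=\mathrm{fp}_z(U)\big)+6S^3\eta .$$

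The sum runs over the heavy prefixes $U$ of length $|U|<S$, of which there are at most $S^2$.

The square of the first term is at most the probability that two independent chains are light and that their prefixes $\bar V,\bar V'$ fit a common context at $z$. These prefixes are equal with probability at most $1/S$. If they differ, neither extends the other, so (F) applies. The average of the square over $z$ is therefore at most $1/S+6B/N=7/S$.

Each summand in the second term has average at most $\eta$. Thus the average of $\xi_z$ is at most $3/\sqrt S$.

Call $z$ *exceptional* if $\xi_z>\rho$, or if one of its features has a mark after round 1. Call the other sites *ordinary*. By Markov's inequality and Step 1, at most $4NG^{-8}$ sites are exceptional.

*Step 3: At ordinary sites, light chains rarely fit.* We claim that for every $t$ and every context $A_0$ at an ordinary site $z$,

$$\mu_t(V\text{ is light and fits }A_0)\le\rho.\tag{5}$$

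Let $U$ be a heavy prefix of length $j-1<S$ that fits $A_0$. Let $y_U$ be the hash of the $j$th table of $A_0$ under the key $\kappa_{j-1}$ of $U$. Define

$$E_U=\big\{V_{\le j}\text{ is light},\ \ F_{j,z}(V)=(\mathrm{fp}_z(U),y_U)\big\}.$$

These events cover the event in (5). Each is a level set of $F_{j,z}$ from which at most $S$ heavy prefixes have been removed. By (3), $\mu_t(E_U)\le\mu(E_U)+6S\eta$.

On $E_U$ there are two possibilities. If $V_{\le j-1}\ne U$, the fingerprints collide. If $V_{\le j-1}=U$, then $\bar V=V_{\le j}$, and this prefix fits $A_0$. Events of the second kind are disjoint for different $U$. Summing over $U$ bounds the left side of (5) by $\xi_z\le\rho$.

*Step 4: Decomposition.* Let $t$ be the first round of a period, and write $W=W(A,\sigma^z(V))$. We split $w_t=\mathbb E_{\mu_t}W$ over three events.

(a) *The chain is heavy.* For such a chain, $\mu_t(V)\le\mu(V)+3\eta\le2\mu(V)$. Over all periods, its contribution is therefore $2\mu(V)$ times a member of $\operatorname{conv}\mathcal F_1$. The sum over heavy chains lies in $2\operatorname{conv}\mathcal F_1$.

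(b) *The chain is light and the site is ordinary.* By (5), two independent pairs both lie in this event and have the same context with probability at most $\rho$. Matrices with different contexts share a symbol in fewer than $k$ rows. So the squared Frobenius norm of this contribution is at most $\rho m+k+\eta m\le3\rho m$.

(c) *The chain is light and the site is exceptional.* Call a value of a label feature *frequent* if it had probability at least $\rho$ at the latest mark of that feature. Form a dictionary from all values that are ever frequent at exceptional sites, padded to length $m$. Its size is at most

$$\rho^{-1}\big(\rho^{-1}\cdot4NG^{-8}+N/S\big)\le5N/G^2 .$$

Truncate $W$ after the longest frequent initial part of its label, or to zero if there is none. The contribution of the truncated matrices lies in $\operatorname{conv}\mathcal F_2$.

The first $\rho m$ discarded rows contribute norm at most $\sqrt{\rho m}$. The symbol of any later row determines the site and an infrequent value of a label feature. By (3), an independent pair has that symbol in that row with probability at most $\rho+3\eta$. These rows thus contribute squared norm at most $(\rho+4\eta)m$.

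Let $e$ be the sum of contribution (b) and the discarded part of (c). ∎

**Proposition 8.** *For this polytope and norm, $\mathcal R(T,P)\le CT/G$.*

*Proof.* By Lemma 2(1), it suffices to bound $\mathfrak D(T,P)$. We bound four contributions.

For the $H$-coordinates, summation by parts and Doob's inequality give

$$\Big(\sqrt{3SN}+\frac P\Lambda\Big)\,\mathbb E\max_t\Big|\sum_{\tau\le t}\varepsilon_\tau g^H_\tau\Big|\le C\sqrt{SN}\,\Lambda\sqrt T=\frac{CT}{\sqrt S}.$$

Replacing $w$ by $\bar w$ costs at most $(m/G)P=2T/G$. The two convex hulls in Lemma 7 contribute at most $CT/G$, by Lemma 6. Finally, the signed sum of the $g_t$ over one period has expected Frobenius norm at most $\sqrt{m/G}$. So $e$ contributes at most $CGN\sqrt{m/G}\sqrt{\rho m}=CT/G$. ∎

### C. Regret with Bounded Memory

Draw a uniform chain $V$. Independently for each site $z$, draw a uniform context $A_z$ that $V$ fits. Put $W^z=W(A_z,\sigma^z(V))$.

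In round $(z-1)m+i$, let the loss vector equal $-W^z_i$ in row $i$ and zero elsewhere. Its dual norm is one. The comparator that plays $(H(V),W^z)$ during the rounds of site $z$ has path length at most $2N=P$ and total loss $-T$.

**Proposition 9.** *On these losses, every $M$-bit learner with $M\le BNm/2$ has expected dynamic regret at least $T/2$.*

*Proof.* Fix a round, and let $\sigma^z_i$ be its label bit. The learner's loss is $-\sigma^z_i\,y$, where $y\in[-1,1]$ is the inner product of row $i$ of its action with $b(z,A_z[i],\sigma^z_{<i})$. A random sign with mean $y$ is a guess for $\sigma^z_i$. It suffices to show that this guess is correct with probability at most $3/4$.

*Step 1: A sequence of games.* For $1\le j\le S+1$, define game $\Gamma_j$ on the same random data, with the following rules.

- At the start of each segment, the player receives that segment's tables for stages $j,\dots,S$.
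- In segments numbered $j$ or later, it also receives $\kappa_{j-1}$.
- The label bits of the segment are then revealed in order. The player must guess the target bit before seeing it, and must keep the guess in its state.
- The player has free access to a random string. Only $M_j=M+1+(j-1)N$ bits pass from one segment to the next.

The learner yields a player for $\Gamma_1$, who forms the loss vectors itself. In $\Gamma_{S+1}$, the player sees only independent uniform label bits and succeeds with probability $1/2$.

We turn a player for $\Gamma_j$ into a player for $\Gamma_{j+1}$, losing at most $3SN/\sqrt q$ in success probability. Since $3S^2N/\sqrt q\le1/4$, this proves the proposition.

By averaging, assume that the old player is deterministic. Condition on $\kappa_j$, on all data of later stages and on the labels.

*Step 2: Partitioning the stage-$j$ tables.* Consider a segment $s<j$ and an incoming state. The outgoing state partitions the set $\Omega^B$ of stage-$j$ tables into at most $2^{M_j}$ sets. This partition does not depend on $\kappa_{j-1}$.

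We refine each set as follows. While its remaining part $E$ has density at least $2^{-M_j}/q$, choose an inclusion-maximal set $J$ of sites for which some value $\alpha$ satisfies

$$\Pr_{\omega\in E}(\omega_J=\alpha)\ge q^{-2|J|}.$$

Remove the *cell* $D=\{\omega\in E:\omega_J=\alpha\}$ and repeat. By maximality,

$$\Pr_{\omega\in D}(\omega_I=\alpha')\le q^{-2|I|}\quad\text{for all }I\text{ disjoint from }J\text{ and all }\alpha'.\tag{6}$$

The density bound gives $q^{(2N-1)|J|}\le2^{M_j}q$. Since $M_j+Sm\le BNm$, it follows that $|J|\le B/S$. The leftover parts have total density at most $1/q$.

*Step 3: The new player.* The new player draws $\kappa_{j-1}$ from its random string, or uses the constant $\kappa_0$ if $j=1$. It also draws uniform stage-$j$ tables for segments $1,\dots,j$. It runs the old player on these data together with its own input, and makes the same guess.

At the end of each segment $s<j$, it finds the cell $D_s$ containing its tables and records the corresponding set $J_s$. For a leftover part it records nothing. In segment $j$ it records every site. At most $2B$ sites are recorded, and the recorded set takes $N$ bits.

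From segment $j+1$ on, it knows $\kappa_j$. It chooses $\phi_j$ uniformly among the polynomials that have key $\kappa_j$ and agree with the hashes of its tables at the recorded sites. This is possible because there are at most $6B$ interpolation conditions. The same polynomial can be recomputed in every segment from $\kappa_j$, the recorded set and the random string. The player draws the remaining stage-$j$ tables uniformly subject to their required hashes. When $j=S$, we draw $\phi_j$ only for the analysis.

*Step 4: Comparing the two games.* The simulated hashes in segment $j$ are uniform. So we may equivalently draw $\phi_j$ subject only to its key and the sites in $\bigcup_{s<j}J_s$, and then draw the tables of segment $j$ subject to their hashes.

Given $(\kappa_{j-1},D_1,\dots,D_{j-1},\phi_j)$, the old player's final state therefore has the same law in $\Gamma_j$ and in the simulation. It remains to compare the laws of this tuple. For $j=1$ they coincide, so let $j\ge2$.

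In the simulation, given the earlier cells, $D_s$ has probability $|D_s|/|\Omega|^B$. Conditioning $\phi_j$ on the sets $J_s$ multiplies its probability by $\prod_sq^{|J_s|}$.

In $\Gamma_j$, given the key, $\phi_j$ and the earlier cells, $D_s$ has probability

$$\frac{|D_s|}{|\Omega|^B}\;q^B\Pr_{\omega\in D_s}\big(\chi_{\kappa_{j-1},z}(\omega_z)=\phi_j(z)\text{ for all }z\text{ in segment }s\big).$$

Let $I_s$ be the set of sites of segment $s$ outside $J_s$. At a simulated outcome without leftover parts, the ratio of the true probability to the simulated one is thus $\prod_{s<j}\nu_s$, where

$$\nu_s=q^{|I_s|}\Pr_{\omega\in D_s}\big(\chi_{\kappa_{j-1},z}(\omega_z)=\phi_j(z)\text{ for all }z\in I_s\big).$$

In the simulation, given the cells, the key is uniform. The values of $\phi_j$ on $I_s$ are uniform and independent of it, again because at most $6B$ conditions are involved. Hence $\mathbb E\nu_s=1$.

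The sites of one segment use independent seeds. For independent uniform $\omega,\tilde\omega\in D_s$, expanding the product and using (6) gives

$$\mathbb E\nu_s^2\le q^{|I_s|}\,\mathbb E\prod_{z\in I_s}\Big(\mathbf 1[\omega_z=\tilde\omega_z]+\frac1q+\frac N{q^2}\Big)\le\Big(1+\frac{N+1}q\Big)^B\le1+\frac{4N^2}q .$$

Since $(1-\prod_s\nu_s)_+\le\sum_s|1-\nu_s|$, the total variation distance is at most $S(1/q+2N/\sqrt q)\le3SN/\sqrt q$. ∎

**Theorem 10.** *Let $0<\delta<1/2$. For every sufficiently large $d$, there are a norm on $\mathbb R^d$, a polytope $\mathcal X$, a horizon $T\le d$, a budget $0<P\le T\Delta$ and a distribution on loss sequences with the following property. Every randomized learner with at most $d^{3/2-\delta}$ bits has expected dynamic regret at least*

$$c\,d^{\delta/1000}\ \mathcal R(T,P).$$

*Proof.* Take $G=\lceil d^{\delta/1000}\rceil$. Let $N$ be the largest multiple of $S$ with $S^{38}N^2\le d$.

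For large $d$, we have $N\ge\sqrt d\,S^{-19}/2$, $B\ge3$, $T\le d$ and $\log T\le S$. Also $\Delta\ge1$, so $P\le T\Delta$. By (4), the construction fits in $\mathbb R^d$ after adding unused coordinates. Moreover,

$$\frac{BNm}2=\frac{S^{13}N^3}2\ge\frac{d^{3/2}G^{-968}}{16}\ge d^{3/2-\delta}.$$

By Propositions 8 and 9, the expected regret is at least $T/2\ge cG\,\mathcal R(T,P)$. ∎

## VI. Discussion of the Parameters and Constants

*a) The exponent.* Consider comparator moves of size $r$. After $\Delta/r$ such moves, the comparator could have crossed the whole set, so the learner can afford to start afresh. After $dr/\Delta$ such moves, the learner can afford to locate the comparator again within a net of $\mathcal X$. These are the two cases of Lemma 4, and $\min(\Delta/r,dr/\Delta)\le\sqrt d$. The hard instance lies where the two quantities meet. It has about $\sqrt d$ moves, each accompanied by about $d$ bits of data.

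*b) Scope.* The exponent $3/2$ is a worst case over geometries. For the Euclidean norm, one vector suffices [2], [3]. We have not optimized the constant $1/1000$ or the logarithmic factors.

*c) Open questions.* Our hard polytope is purpose-built. We do not know whether a familiar allocation polytope also requires superlinear memory. We also do not know whether $\tilde O(d^{3/2})$ bits suffice to come within an absolute constant of the minimax regret.

## Appendix: Missing Proofs in Section II

*Proof of Lemma 1.* Define

$$U_t(v_1,\dots,v_t)=\sup_{\text{trees}}\mathbb E\sup_{e\in\mathcal C}\Big[-\sum_{s\le t}\langle v_s,e_s\rangle+2\sum_{s>t}\varepsilon_s\langle g_s,e_s\rangle-\pi(e)\Big].$$

The function $\Psi(v)=U_t(v_1,\dots,v_{t-1},v)$ is finite and convex. Choose $x_t$ with $-x_t\in\partial\Psi(0)$. Since $\Psi(v)\le\Psi(0)+\sup_e\langle-v,e_t\rangle$, the point $x_t$ lies in the stated convex hull.

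For $\|v\|_*\le1$,

$$\Psi(v)+\langle v,x_t\rangle\le\tfrac12\Psi(2v)+\tfrac12\big(\Psi(0)+2\langle v,x_t\rangle\big)\le\tfrac12\Psi(2v)+\tfrac12\Psi(-2v)\le U_{t-1}.$$

Summing over $t$ and using $U_0=a$ gives the regret bound. For a class that is constant on blocks, $\Psi$ depends on the past only through the block sums. ∎

*Proof of Lemma 2.*

1. Against the losses $-\varepsilon_tg_t$, every learner has expected loss zero. This gives the lower bound. The upper bound is Lemma 1 with $\pi=0$.

2. For monotonicity in $n$, pad a tree with zeros. Splitting time into $a$ parts gives $\mathfrak D(an,ap)\le a\mathfrak D(n,ap)$. Shrinking comparators by the factor $1/a$ toward a fixed point of $\mathcal X$ gives $\mathfrak D(n,ap)\le a\mathfrak D(n,p)$.

3. Repeat each vector of a tree for $a$ rounds. Branch according to the sign of the sum of these $a$ signs, using the first sign in case of a tie. The branching sign is uniform and independent of the absolute value of the sum, whose mean is at least $\sqrt{a/3}$. Jensen's inequality gives $\mathfrak D(an,p)\ge\sqrt{a/3}\,\mathfrak D(n,p)$. Now concatenate $b$ copies, paying path length at most $\Delta$ at each junction.

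4. We have $\mathfrak D(1,0)=\Delta/2$. Apply part 3 with $n=1$, $p=0$, $b=\max(1,\lfloor P/\Delta\rfloor)$ and $a=\lfloor T/b\rfloor$. ∎
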